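# Local Minima and Global Convergence of Generative Deep Linear Networks Trained with Wasserstein Loss on Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider deep linear generators with Gaussian input, trained with the exact 2-Wasserstein loss. Existing convergence guarantees need Gaussian data, for which the loss has a closed form, and an initialization close to the target. We remove both assumptions. For networks of any depth without a bottleneck, gradient flow reaches the global minimum from every balanced full-rank initialization, on every finite data set and on every distribution with a density and finite variance. For finite data sets this holds even though the optimal generator can have deficient rank. For data with Fisher information matrix $J$, we show that the loss is at least as convex in the covariance as the Bures-Wasserstein loss with target $J^{-1}$. This gives explicit linear rates for gradient flow and gradient descent. Finally, all local minima are global for all data distributions if and only if the network has no bottleneck.

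## 1 Introduction

We study the training of a deep linear network that maps Gaussian noise to an approximation of a data distribution $\nu$. The loss is the squared 2-Wasserstein distance, so the model is a Wasserstein generative adversarial network (GAN) with an optimal discriminator. Bréchet et al. (2023) proposed it as a test case for the theory of generative training.

Their analysis takes $\nu$ to be Gaussian. The loss is then the Bures-Wasserstein (BW) distance between covariance matrices. They prove convergence from balanced weights under a deficiency margin: the initial distance to the target must be less than the smallest standard deviation of the target.

This leaves open whether training succeeds because of the loss or because of the data. For non-Gaussian data there is no closed form, the optimal discriminator is not quadratic, and the best generator does not match the data covariance. On a finite data set the best generator can even be rank deficient (Remark 5.3). Training must then approach the singular matrices, where the non-optimal critical points lie, and no argument that keeps the singular values away from zero can apply. We show that training nevertheless finds the global minimum.

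### 1.1 Contributions

- Without a bottleneck, gradient flow converges to the global minimum from **every** balanced full-rank initialization, for every finite data set and every distribution with a density (Theorem 5.1). No smoothing, margin or genericity assumption is used.
- We prove a comparison theorem: the Wasserstein loss minus the BW loss with target $J(\nu)^{-1}$ is convex in the covariance (Theorem 3.4). For Gaussian data the difference vanishes.
- For data with finite Fisher information, gradient descent converges linearly (Theorem 5.5). After adding noise to the data, it reaches accuracy $\epsilon$ in polynomially many steps for every distribution with finite variance (Corollary 5.6).
- The loss remains convex in the covariance when log-concave noise is added to the generator (Theorem 3.2). This covers the entropic and minibatch losses.
- Without a bottleneck, none of these losses has a non-global local minimum. With any bottleneck, the Wasserstein loss has one for some data (Theorems 4.1 and 4.2).

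### 1.2 Related works

**Linear Wasserstein GANs.** Feizi et al. (2020) and Bréchet et al. (2023) solve the model for Gaussian data. For non-Gaussian data, Huang et al. (2025) find optimal generators in dimension one and treat sliced distances. Wang and Wei (2026) study the nearest Gaussian in Wasserstein distance, with formulas in dimension one and a numerical method in higher dimension.

**Loss landscape and dynamics of deep linear networks.** Laurent and von Brecht (2018) exclude non-global local minima for losses that are convex and differentiable in the end-to-end matrix. Ours is neither. We use openness of the parametrization, as do Trager et al. (2020), but for the map to covariances. The balanced dynamics were developed by Arora et al. (2018) and Bah et al. (2022). Our control of the imbalance under gradient descent follows Arora et al. (2019). Li et al. (2021) show that the shallow factorization $WW^\top$ almost surely avoids the saddles of smooth convex losses. Zhang and Peyré (2026) obtain global rates for two-layer linear networks. Lemma 5.2 below is inspired by the sorting property of isospectral flows (Brockett, 1991).

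**Concavity in Gaussian variances.** Auffinger and Chen (2016) show that the Parisi formula is concave in the squared inverse temperature. Concavity of finite Ising free energies in the coupling variances is also known; see Lemma 1.1 of arXiv:2612.47081 and the reference there. These are symmetric instances of the concavity behind Corollary 3.3. Our tool is a real version of the $L^2$ estimate of Hörmander (1965), with the treatment of incomplete metrics due to Demailly (1982). We include its proof.

### 1.3 Notations

We write $\mathcal S_+$ and $\mathcal S_{++}$ for the positive semidefinite and positive definite $n\times n$ matrices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $|v|_A^2=v^\top Av$. We set $\gamma_\Sigma=\mathcal N(0,\Sigma)$, and $\phi^*$ is the Legendre transform of $\phi$.

The data distribution $\nu$ on $\mathbb R^n$ always has a finite second moment. We take it centered, which changes the loss by a constant, and denote its covariance by $\Sigma_0$. If $\nu$ has a density $g$ with $\sqrt g\in H^1$, its Fisher information matrix is $J(\nu)=\int\nabla\log g\,(\nabla\log g)^\top d\nu$.

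## 2 Linear networks and their gradient dynamics

A network of depth $N\ge1$ has weights $\theta=(W_1,\dots,W_N)$, with $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $d_0=m$ and $d_N=n$. Put $W_{j:i}=W_j\cdots W_i$ and $W=W_{N:1}$. On input $Z\sim\gamma_{I_m}$, the output has law $\gamma_\Sigma$ with $\Sigma=WW^\top$. The network has a *bottleneck* if $\underline d:=\min_{0\le j\le N}d_j<n$.

For a loss $L^N(\theta)=L^1(W)$, at points of differentiability,
$$\nabla_{W_j}L^N=W_{N:j+1}^\top\,\nabla L^1(W)\,W_{j-1:1}^\top. \tag{1}$$
Hence the gradient flow $\dot\theta=-\nabla L^N(\theta)$ conserves $D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top$.

**Definition 2.1 (Balanced weights).** The *imbalance* is $\delta=\max_j\|D_j\|$. The weights are *balanced* if $\delta=0$.

Balanced weights satisfy $\Sigma=P^N$, where $P=W_NW_N^\top$.

## 3 Wasserstein generative linear networks

The results of this section are proved in Appendix A.

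### 3.1 The loss for general data

The losses in covariance, function and parameter space are
$$L(\Sigma)=\mathcal W_2^2(\gamma_\Sigma,\nu),\qquad L^1(W)=L(WW^\top),\qquad L^N(\theta)=L^1(W_{N:1}).$$
The function $L$ is continuous, and $\sqrt{\operatorname{tr}\Sigma}\le\sqrt{L(\Sigma)}+\sqrt{\operatorname{tr}\Sigma_0}$. So it attains its minimum $L^*$ over $\mathcal S_+$. For $\nu=\gamma_\Gamma$ it is the BW loss
$$\mathcal B^2(\Sigma,\Gamma)=\operatorname{tr}\big(\Sigma+\Gamma-2(\Gamma^{1/2}\Sigma\Gamma^{1/2})^{1/2}\big).$$
In general $L(\Sigma)=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma_0-2\,\mathsf C(\gamma_\Sigma,\nu)$, where by Kantorovich duality
$$\mathsf C(\alpha,\nu):=\max_{X\sim\alpha,\;Y\sim\nu}\mathbb E[X\cdot Y]=\min_\phi\Big\{\int\phi\,d\alpha+\int\phi^*d\nu\Big\}. \tag{2}$$
If $\alpha$ has a density, Brenier's theorem states that the optimal coupling is unique and equals $Y=\nabla\phi(X)$ for a convex minimizer $\phi$ (Villani, 2003).

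**Lemma 3.1 (Gradient of the loss).** Let $\mathcal K=\{\mathbb E[YZ^\top]:Y\sim\nu,\ Z\sim\gamma_{I_m}\}$. Every $C\in\mathcal K$ satisfies $CC^\top\preceq\Sigma_0$, and
$$L^1(W)=\operatorname{tr}\Sigma_0+\min_{C\in\mathcal K}\big(\|W-C\|_F^2-\|C\|_F^2\big). \tag{3}$$
The loss $L$ is $C^1$ on $\mathcal S_{++}$, with gradient
$$G=I-T,\qquad T=\int\nabla^2\phi\,d\gamma_\Sigma\succeq0,$$
where $\nabla^2\phi$ is the distributional Hessian. If $\operatorname{rank}W=n$, the minimizer in (3) is $C=TW$, and $\nabla L^1(W)=2GW$.

### 3.2 Convexity and comparison with the Bures-Wasserstein loss

**Theorem 3.2 (Convexity with log-concave noise).** For every log-concave probability measure $\mu$ and every $\nu$, the function $\Sigma\mapsto\mathcal W_2^2(\mu*\gamma_\Sigma,\nu)$ is convex on $\mathcal S_+$.

Taking $\mu=\delta_0$ shows that $L$ is convex. Then $L^1$ is locally semiconvex on matrices of rank $n$, and it is semiconcave by (3). Its gradient is therefore locally Lipschitz there.

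**Corollary 3.3 (Entropic and minibatch losses).** The following are convex in $\Sigma$.

1. The entropic loss $\min_\pi\{\int|x-y|^2d\pi+2\epsilon\,\mathrm{KL}(\pi\,\|\,\gamma_\Sigma\otimes\nu)\}$, where $\pi$ ranges over couplings and $\nu$ is finitely supported.
2. The minibatch loss $\mathbb E\,\mathcal W_2^2(\frac1r\sum_{i\le r}\delta_{X_i},\frac1r\sum_{i\le r}\delta_{Y_i})$, for independent $X_i\sim\gamma_\Sigma$ and $Y_i\sim\nu$ and any batch size $r$.

**Theorem 3.4 (Comparison with the BW loss).** If $\Gamma\succ0$ and $J(\nu)\preceq\Gamma^{-1}$, then
$$\Sigma\longmapsto\mathcal W_2^2(\gamma_\Sigma,\nu)-\mathcal B^2(\Sigma,\Gamma)$$
is convex on $\mathcal S_+$.

The next two estimates take the place of the deficiency margin.

**Corollary 3.5.** Suppose $J(\nu)\preceq\kappa^{-2}I$ and $\Sigma_0\preceq K^2I$. If $0\prec\Sigma\preceq M^2I$ and $M\ge K$, then
$$\kappa\,\Sigma^{-1/2}\preceq T\preceq K\,\Sigma^{-1/2},\qquad \|G\|_F^2\ge\kappa M^{-3}\big(L(\Sigma)-L^*\big). \tag{4}$$

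## 4 Local minima

The results of this section are proved in Appendix B.

**Theorem 4.1 (No bottleneck).** If $\underline d=n$, the map $\theta\mapsto\Sigma$ is open onto $\mathcal S_+$. Consequently, for every $\nu$, each local minimizer of $L^N$ is global. The same holds for the losses of Theorem 3.2 and Corollary 3.3.

**Theorem 4.2 (Any bottleneck).** If $1\le\underline d<n$, there is a $\nu$ with a smooth positive density and finite Fisher information for which $L^N$ has a non-global local minimizer.

The benign rank-constrained landscape found by Bréchet et al. (2023) therefore does not extend to general data.

## 5 Convergence analysis

The results of this section are proved in Appendix C.

### 5.1 Convergence of gradient flow

**Theorem 5.1 (Global convergence of gradient flow).** Let $\underline d=n$, and let the initial weights be balanced with $\operatorname{rank}W(0)=n$. Then the gradient flow of $L^N$ exists for all $t\ge0$, and the following hold.

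**(a)** If $\nu$ is finitely supported, $\theta(t)$ converges to a global minimizer of $L^N$.

**(b)** If $\nu$ has a density, or just a nonzero absolutely continuous part, then $L(\Sigma(t))-L^*=O(1/t)$.

**(c)** If $J(\nu)\preceq\kappa^{-2}I$ and $\Sigma_0\preceq K^2I$, the singular values of $W(t)$ stay between $c=\min\{\kappa,\sigma_{\min}(W(0))\}$ and $M=\max\{K,\|W(0)\|\}$, and
$$L(\Sigma(t))-L^*\le\exp\!\big(-4N\kappa\,c^{4-2/N}M^{-3}\,t\big)\,\big(L(\Sigma(0))-L^*\big).$$

By (1), the balanced flow obeys
$$\dot P=-2\,(GP^N+P^NG). \tag{5}$$
In case (a), eigenvalues of $P$ may tend to zero at different speeds. A stationary limit then satisfies only $G\Sigma=0$, while optimality also requires $G\succeq0$. The next lemma provides this sign.

**Lemma 5.2 (Sorting lemma).** Let $G(t)$ be symmetric and locally absolutely continuous, with $\int_0^\infty\|\dot G\|\,dt<\infty$. If (5) has a bounded solution $P(t)\succ0$ on $[0,\infty)$, then $G(\infty)\succeq0$ and $\operatorname{tr}(GP^N)\to0$.

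**Remark 5.3.** Let $\nu$ be uniform on $(\pm1,\epsilon)$ and $(0,-2\epsilon)$, with $0<\epsilon<1/3$. These points span the plane, yet every minimizer of $L$ has rank one.

**Remark 5.4.** For Gaussian data with $\Sigma_0\succ0$, the singular value bounds in (c) also hold with a bottleneck. They apply to the nonzero singular values when $\operatorname{rank}W(0)=\underline d$, with $\kappa^2=\lambda_{\min}(\Sigma_0)$. So the rank cannot drop in the limit. For the unsmoothed loss, this answers the question at the end of Section 4 of Bréchet et al. (2023).

### 5.2 Convergence of gradient descent

Consider $\theta(k+1)=\theta(k)-\eta\nabla L^N(\theta(k))$, and write $L_k=L^N(\theta(k))$. This iteration does not preserve balancedness, so we allow a small imbalance from the start.

**Theorem 5.5 (Global convergence of gradient descent).** There is an absolute constant $a>0$ with the following property. Let $\underline d=n$, and let $\Lambda\ge2$ satisfy
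$$J(\nu)\preceq\Lambda^2I,\qquad\operatorname{tr}\Sigma_0\le\Lambda^2,\qquad\|W(0)\|_F\le\Lambda,\qquad\sigma_{\min}(W(0))\ge\Lambda^{-1}.$$
If $\eta$ and $\delta(0)$ are at most $aN^{-2}\Lambda^{-8}$, then $L^N$ is differentiable at all iterates, and
$$L_k-L^*\le(1-a\eta N\Lambda^{-14})^k\,(L_0-L^*).$$

We have not optimized the exponents. Adding noise to the data, a standard device in GAN training (Sønderby et al., 2017), extends the guarantee to all distributions.

**Corollary 5.6 (Arbitrary data).** Let $\underline d=n$, let $\nu$ be arbitrary, and set $\tau=\epsilon^2/(9n)$. Run gradient descent with target $\nu*\gamma_{\tau I}$, from balanced weights with $\Sigma(0)=I$ and with the largest step size allowed by Theorem 5.5. After a number of steps polynomial in $N$, $n$, $\operatorname{tr}\Sigma_0$ and $1/\epsilon$,
$$\mathcal W_2(\gamma_{\Sigma(k)},\nu)\le\min_\Sigma\mathcal W_2(\gamma_\Sigma,\nu)+\epsilon.$$

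## 6 Conclusion

Global convergence of deep linear Wasserstein GANs requires neither Gaussian data nor an initialization near the target. Whether the landscape is benign for all data is decided by the width alone.

Our convergence results assume exact gradients and balanced or nearly balanced weights. Theorem 5.1 gives no rate for finite data sets. It also does not cover singular distributions with infinite support, which we reach only through Corollary 5.6. These cases, and the joint training of generator and discriminator, remain open.

# Appendix

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

Every coupling of $WZ$ and $Y$ extends to a coupling of $Z$ and $Y$. So $\mathsf C(\gamma_{WW^\top},\nu)$ is the support function of the compact convex set $\mathcal K$, which gives (3). The matrix $\Sigma_0-CC^\top$ is the covariance of $Y-CZ$, hence positive semidefinite.

If $\operatorname{rank}W=n$, Brenier's theorem forces $Y=\nabla\phi(WZ)$. The optimal $C$ is then unique, and it equals $TW$ by Gaussian integration by parts. The support function is therefore differentiable, hence $C^1$, on these matrices. The claims about $L$ follow because $W\mapsto WW^\top$ is a submersion there. ∎

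### A.2 An $L^2$ estimate for Hessian metrics

Let $\phi$ and $V$ be smooth on $\mathbb R^n$, with $A=\nabla^2\phi\succ0$ and with $B=\nabla^2V\succeq0$ bounded. Let $\mathbb E$ denote integration against the probability density $\rho=e^{-V}$. We use smooth cutoffs $\chi_r(x)=\chi(x/r)$, where $0\le\chi\le1$ is compactly supported and equals $1$ near $0$.

**Lemma A.1.** Assume $\mathbb E\operatorname{tr}A^{-1}<\infty$. Let $F$ be a smooth vector field with $\mathbb E|F|^2_{A^{-1}}<\infty$, and let $q\ge0$ be integrable. Suppose that at every point, for all antisymmetric matrices $\omega$,
$$\Big(\sum_{i,k}\omega_{ik}\,\partial_kF_i\Big)^2\le q\,\operatorname{tr}(\omega^\top A\omega B). \tag{6}$$
Then $\inf_{u\in C_c^\infty}\mathbb E|F-\nabla u|^2_{A^{-1}}\le\mathbb Eq$.

*Proof.* Give differential forms the pointwise norms induced by the metric $A$, and the $L^2$ norms $\|\cdot\|_2$ induced by $\rho\,dx$. Repeated indices are summed. Our sign convention is $(dF)_{ik}=\partial_kF_i-\partial_iF_k$.

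*Step 1: a Bochner inequality.* Let $\beta$ be a smooth compactly supported 2-form, viewed as an antisymmetric matrix, and set $\omega=A^{-1}\beta A^{-1}$. Then $\langle dF,\beta\rangle=\omega_{ik}\partial_kF_i$.

The adjoint of $\partial_k$ in $L^2(\rho)$ is $\partial_k^*=-\partial_k+\partial_kV$, and $\partial_k\partial_l^*=\partial_l^*\partial_k+B_{kl}$. Thus $d^*\beta=Aw$ with $w_i=\partial_k^*\omega_{ik}$. The tensor $\partial_kA_{ij}$ is totally symmetric, so it vanishes when contracted with an antisymmetric pair of indices. Two integrations by parts give
$$\|d^*\beta\|_2^2=\mathbb E\big[\omega_{ik}A_{ij}\,\partial_k\partial_l^*\omega_{jl}\big]=\mathbb E\operatorname{tr}(\omega^\top A\omega B)+\mathbb E\big[A_{ij}\,\partial_l\omega_{ik}\,\partial_k\omega_{jl}\big].$$

Fix a point and choose linear coordinates in which $A=I$ there. With $R_{ikl}=\partial_l\omega_{ik}$, the last integrand is $R_{ikl}R_{ilk}$. In the cyclic sum defining $d\beta=d(A\omega A)$, the derivatives of $A$ cancel by total symmetry. Hence
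$$(d\beta)_{ikl}=R_{ikl}+R_{kli}+R_{lik},\qquad|d\beta|^2=\tfrac16(d\beta)_{ikl}(d\beta)_{ikl}=\tfrac12R_{ikl}R_{ikl}-R_{ikl}R_{ilk}.$$
Adding the two formulas yields
$$\mathbb E\operatorname{tr}(\omega^\top A\omega B)\le\|d^*\beta\|_2^2+\|d\beta\|_2^2. \tag{7}$$

*Step 2: the case $A\succeq\epsilon I$.* Here $|d\chi_r|\to0$ uniformly. By cutoff, Friedrichs mollification and Fatou's lemma, (7) extends to all $\beta\in L^2$ whose distributional $d\beta$ and $d^*\beta$ lie in $L^2$. Also $B$ is bounded by a constant multiple of $A$, so (6) gives $dF\in L^2$.

For a test form $\beta$, let $\beta_1$ be its orthogonal projection onto the closed $L^2$ forms. Then $d\beta_1=0$. Moreover $d^*\beta_1=d^*\beta$, because $\beta-\beta_1$ is orthogonal to the differentials of test forms. As $dF$ is closed, (6) and (7) give
$$|\mathbb E\langle dF,\beta\rangle|=|\mathbb E\langle dF,\beta_1\rangle|\le(\mathbb Eq)^{1/2}\,\|d^*\beta\|_2.$$
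By the Riesz representation theorem, there is a 1-form $\alpha$ with $d\alpha=dF$ and $\mathbb E|\alpha|^2_{A^{-1}}\le\mathbb Eq$.

*Step 3: the general case.* Condition (6) persists when $A$ is replaced by the Hessian $A+\epsilon I$. The forms $\alpha_\epsilon$ from Step 2 are bounded in $L^2_{\rm loc}$ as $\epsilon\to0$. A weak limit $\alpha$ satisfies $d\alpha=dF$. By lower semicontinuity and monotone convergence, it also satisfies $\mathbb E|\alpha|^2_{A^{-1}}\le\mathbb Eq$.

Thus $F-\alpha=\nabla u$, with $u\in H^1_{\rm loc}$ and $\mathbb E|\nabla u|^2_{A^{-1}}<\infty$. Bounded truncations approximate $u$ in this seminorm. For bounded $u$, the functions $\chi_ru$ do too, since $\mathbb E|\nabla\chi_r|^2_{A^{-1}}=O(r^{-2})$. Mollifying completes the proof. ∎

### A.3 Proof of Theorems 3.2 and 3.4

By continuity of $\mathcal W_2$, it suffices to treat $\Sigma\succ0$ and to replace $\nu$ by $\nu*\gamma_{\tau I}$. The score of a convolution is a conditional expectation of the score of either factor. So this replacement does not increase $J(\nu)$, and it ensures $J(\nu)\preceq\tau^{-1}I$. Now $\nu$ has a smooth positive density $g$. Put $s=-\nabla\log g$.

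Fix a symmetric $H$. Let $\rho_t$ be the density of $\mu*\gamma_{\Sigma+tH}$, and let $h(t)=\mathsf C(\rho_t,\nu)$. Then $\partial_t\rho_t=\frac12D\rho_t$, where $D=H_{ij}\partial_i\partial_j$. Write $\rho=\rho_0=e^{-V}$, the law of $X=\xi+\xi'$ with independent $\xi\sim\mu$ and $\xi'\sim\gamma_\Sigma$.

By Prékopa's theorem $B\succeq0$. Also $B=\Sigma^{-1}-\Sigma^{-1}\operatorname{Cov}(\xi\mid X)\Sigma^{-1}\preceq\Sigma^{-1}$, so $\nabla V$ grows at most linearly. All moments of $\rho$ are finite.

The Brenier map between smooth positive densities on $\mathbb R^n$ is a smooth diffeomorphism of $\mathbb R^n$ (Cordero-Erausquin and Figalli, 2019, Corollary 5 of the arXiv version). So the potential $\phi$ from $\rho$ to $\nu$ is smooth, and $A=\nabla^2\phi\succ0$. Let $Y=\nabla\phi(X)$.

*Integrability.* Integrate $\int\chi_r(1+|x|^2)\rho\,\Delta\phi$ and $\int\chi_r\,g\,\nabla^2\phi^*$ by parts once, and let $r\to\infty$. Since $Y$ and $s(Y)$ are square integrable,
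$$\mathbb E\big[(1+|X|^2)\operatorname{tr}A\big]<\infty,\qquad S:=\mathbb E[A^{-1}]=\mathbb E[X\,s(Y)^\top]. \tag{8}$$
Convexity bounds $|\phi|$ by a multiple of $(1+|x|)(1+|\nabla\phi|)$, so $\phi\in L^{3/2}(\rho)$. Each ratio $\partial^\alpha\rho/\rho$ is a conditional expectation of a polynomial in $\xi'$, so it has finite moments of all orders. Finally, $t\mapsto d\gamma_{\Sigma+tH}/d\gamma_\Sigma$ is a smooth curve in $L^3(\gamma_\Sigma)$ for small $t$. These facts justify the differentiations and integrations by parts below.

*Second variation.* For $u\in C_c^\infty$ and small $t$, put $\phi_t=\phi-tu/2$ and
$$f_u(t)=\int\phi_t\,\rho_t+\int\phi_t^*\,d\nu.$$
This is a $C^2$ function. By (2), $f_u\ge h$, with equality at $t=0$. At $t=0$ we have
$$\partial_t^2\phi_t^*(\nabla\phi(x))=\tfrac14|\nabla u(x)|^2_{A^{-1}},\qquad\int u\,D\rho=\mathbb E[\nabla u^\top H\nabla V],$$
$$\int\phi\,D^2\rho=\int\operatorname{tr}(HAH\,\nabla^2\rho)=\mathbb E|H\nabla V|_A^2-\mathbb E\operatorname{tr}(HAHB).$$
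With $F=AH\nabla V$, these combine to
$$4f_u''(0)=\mathbb E|F-\nabla u|^2_{A^{-1}}-\mathbb E\operatorname{tr}(HAHB). \tag{9}$$
For antisymmetric $\omega$, total symmetry of $\partial_kA_{ij}$ gives
$$\omega_{ik}\,\partial_kF_i=\operatorname{tr}(\omega^\top AHB). \tag{10}$$

We use the following criterion. A continuous function on an interval is concave if, at each point and for each $\epsilon>0$, it is touched from above by a $C^2$ function with second derivative at most $\epsilon$ there. Indeed, if it were not concave, subtracting an affine function and a small positive multiple of $t^2$ would produce an interior minimum, at which this is impossible.

*Proof of Theorem 3.2.* The bilinear form $(Q,Q')\mapsto\operatorname{tr}(Q^\top AQ'B)$ is symmetric and positive semidefinite. By (10) and Cauchy-Schwarz, (6) holds with $q=\operatorname{tr}(HAHB)$. Lemma A.1 and (9) give $\inf_uf_u''(0)\le0$. As $\Sigma$ and $H$ are arbitrary, $\mathsf C(\mu*\gamma_\Sigma,\nu)$ is concave in $\Sigma$. The remaining terms of the squared distance are affine. ∎

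*Proof of Theorem 3.4.* Take $\mu=\delta_0$, so that $B=\Sigma^{-1}$. For any symmetric $U$, the right side of (10) is unchanged if $H$ is replaced by $H-A^{-1}U\Sigma$. Thus (6) holds with
$$q=\operatorname{tr}(HAHB)-2\operatorname{tr}(HU)+\operatorname{tr}(\Sigma UA^{-1}U),$$
and we obtain
$$4\inf_uf_u''(0)\le-2\operatorname{tr}(HU)+\operatorname{tr}(\Sigma USU). \tag{11}$$

Let $h_0(t)=\mathsf C(\gamma_{\Sigma+tH},\gamma_\Gamma)$. By Lemma 3.1, $h_0'(t)=\frac12\operatorname{tr}(HT_t)$, where $T_t\succ0$ solves $T_t(\Sigma+tH)T_t=\Gamma$. Put $S_0=T_0^{-1}$.

By (8), the second moment matrix of $(X,s(Y))$ has off-diagonal block $S$. Its Schur complement gives
$$S\Sigma^{-1}S\preceq J(\nu)\preceq\Gamma^{-1}=S_0\Sigma^{-1}S_0.$$
Conjugating by $\Sigma^{-1/2}$ and using operator monotonicity of the square root, we get $S\preceq S_0$.

Now take $U=-2\dot T_0$. Differentiating the equation for $T_t$ gives $S_0U\Sigma+\Sigma US_0=2H$, so $\operatorname{tr}(\Sigma US_0U)=\operatorname{tr}(HU)$. The right side of (11) is therefore at most $-\operatorname{tr}(HU)=4h_0''(0)$. By the criterion, $\mathsf C(\gamma_\Sigma,\nu)-\mathsf C(\gamma_\Sigma,\gamma_\Gamma)$ is concave in $\Sigma$. ∎

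### A.4 Proofs of the corollaries

*Proof of Corollary 3.3.* Let $\nu=\sum_{i\le k}\nu_i\delta_{y_i}$, and let $\mathsf Y$ be the matrix with rows $y_i^\top$. By entropic duality, the first loss is an affine function of $\Sigma$ minus twice
$$\min_b\Big\{\epsilon\,\mathbb E\log\sum_ie^{(y_i\cdot X+b_i)/\epsilon}-\sum_i\nu_ib_i\Big\},\qquad X\sim\gamma_\Sigma.$$
If $\xi$ has independent centered Gumbel coordinates, then $\epsilon\log\sum_ie^{x_i/\epsilon}=\mathbb E\max_i(x_i+\epsilon\xi_i)$. By (2), the minimum equals $\mathsf C(\mu*\gamma_{\mathsf Y\Sigma\mathsf Y^\top},\sum_i\nu_i\delta_{e_i})$, where $\mu$ is the law of $\epsilon\xi$. This law is log-concave, so Theorem 3.2 applies in $\mathbb R^k$.

For the second loss, condition on $(Y_1,\dots,Y_r)$ and let $O\subset\mathbb R^{nr}$ be its orbit under permutations of the $r$ entries. The conditional loss is $r^{-1}$ times the mean squared distance from $(X_1,\dots,X_r)$ to $O$. With ties broken at random, the nearest point is uniform on $O$ by exchangeability. So the conditional loss equals $r^{-1}\mathcal W_2^2(\gamma_{I_r\otimes\Sigma},\mathrm{Unif}(O))$, which is convex. ∎

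*Proof of Corollary 3.5.* By Theorem 3.4, $\mathsf C(\gamma_\Sigma,\nu)-\kappa\operatorname{tr}\Sigma^{1/2}$ is concave. Along a ray $\Sigma+tH$ with $H\succeq0$ it is $O(\sqrt t)$ as $t\to\infty$, so it is nondecreasing. This gives $T\succeq\kappa\Sigma^{-1/2}$.

By Lemma 3.1, $T\Sigma T\preceq K^2I$. Hence $(\Sigma^{1/2}T\Sigma^{1/2})^2\preceq K^2\Sigma$, and taking square roots gives the upper bound.

By (3), a minimizer of $L^1$ belongs to $\mathcal K$. So a minimizer $\Sigma^*$ of $L$ satisfies $\Sigma^*\preceq\Sigma_0\preceq M^2I$. Put $\Delta=(\Sigma^*)^{1/2}-\Sigma^{1/2}$. Convexity of $L+2\kappa\operatorname{tr}\Sigma^{1/2}$ gives
$$L^*-L(\Sigma)\ge\langle G,\Sigma^*-\Sigma\rangle+\kappa\operatorname{tr}(\Delta\Sigma^{-1/2}\Delta)\ge-2M\|G\|_F\|\Delta\|_F+\frac\kappa M\|\Delta\|_F^2\ge-\frac{M^3}\kappa\|G\|_F^2.\qquad∎$$

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

We first show that $(Q,S)\mapsto QSQ^\top$ is open from $\mathbb R^{n\times n}\times\mathcal S_+$ to $\mathcal S_+$.

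Write $S=\sum_{i\le k}f_if_i^\top$ with independent vectors $f_i$, chosen so that $f_{r+1},\dots,f_k$ span $\operatorname{ran}S\cap\ker Q$. Extend them to a basis that contains a basis of $\ker Q$. Changing bases in the domain and codomain of $Q$, we may assume
$$S=\operatorname{diag}(I_k,0),\qquad Q=\operatorname{diag}(Q_1,Q_2),\qquad Q_1=\operatorname{diag}(I_r,0_{k-r}),$$
with $Q_2$ diagonal and with entries in $\{0,1\}$. Then $QSQ^\top=\operatorname{diag}(I_r,0)$.

As $\Sigma'\in\mathcal S_+$ tends to this matrix, so does any lower triangular Cholesky factor of $\Sigma'$ with nonnegative diagonal. Write that factor in blocks as
$$\begin{pmatrix}E_1&0\\E_2&E_3\end{pmatrix}=\underbrace{\begin{pmatrix}E_1&0\\E_2&Q_2+\epsilon I\end{pmatrix}}_{Q'}\underbrace{\begin{pmatrix}I_k&0\\0&(Q_2+\epsilon I)^{-1}E_3\end{pmatrix}}_{R'}.$$
Choose first $\epsilon>0$ small and then $\Sigma'$ close enough. The pair $(Q',R'R'^\top)$ is then as close to $(Q,S)$ as we wish, and it maps to $\Sigma'$.

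Now use induction on $N$. For $N=1$, write $W=\Sigma^{1/2}O$ with $OO^\top=I_n$, and lift $\Sigma'$ to $\Sigma'^{1/2}O$. For $N>1$, write $W_N=QO$ with $Q$ square and $OO^\top=I_n$. Then $\Sigma=QSQ^\top$, where $S$ is the covariance generated by $(W_1,\dots,W_{N-2},OW_{N-1})$. The map $W_{N-1}\mapsto OW_{N-1}$ is a linear surjection, so $S$ depends openly on the first $N-1$ layers. The first part completes the induction.

The map $\theta\mapsto\Sigma$ is clearly onto. By openness, a local minimizer in parameter space maps to a local minimizer on $\mathcal S_+$, which is global by convexity. ∎

### B.2 Proof of Theorem 4.2

Let $k=\underline d$. If $\operatorname{ran}\Sigma$ lies in a $k$-dimensional subspace $E$ with orthogonal projector $\Pi$, then
$$L(\Sigma)=\mathcal W_2^2(\gamma_\Sigma,\Pi_\#\nu)+\operatorname{tr}\big((I-\Pi)\Sigma_0\big). \tag{12}$$

Put $f(y)=\sin y-\frac12e^{3/2}\sin2y$. On $\mathbb R^{k+1}$, multiply the standard Gaussian density by $1+\lambda f(y_1)f(y_2)$, with $0<\lambda\le1/20$. The resulting law has characteristic function
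$$e^{-|\xi|^2/2}\big(1-\lambda e^{-1}\psi(\xi_1)\psi(\xi_2)\big),\qquad\psi(x)=(1-\cosh x)\sinh x.$$
It is centered with covariance $I$. Its marginal on a subspace is Gaussian exactly when that subspace is orthogonal to $e_1$ or to $e_2$. Append $n-k-1$ independent $\mathcal N(0,\frac12)$ coordinates.

The second term of (12) is minimal exactly when $E\subset\mathbb R^{k+1}$. Among these subspaces, the first term can vanish only for $E_i=e_i^\perp\cap\mathbb R^{k+1}$, $i=1,2$. So $L$ has exactly two minimizers among covariances of rank at most $k$, namely the projectors $\Pi_1$ and $\Pi_2$ onto these subspaces.

Now stretch the first data coordinate by $1+\epsilon$. The second term is minimal exactly when $e_1\in E\subset\mathbb R^{k+1}$, and such subspaces are invariant under the stretch. Hence the rank-constrained minimizer is unique and tends to $\Pi_2$ as $\epsilon\downarrow0$.

The losses converge locally uniformly as $\epsilon\downarrow0$, and $\Pi_1$ is a strict constrained local minimizer of the limit. So for small $\epsilon>0$ there is a constrained local minimizer near $\Pi_1$, and it is not global. By continuity of $\theta\mapsto\Sigma$, any weights realizing it are a non-global local minimizer of $L^N$. ∎

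## C Proofs of Section 5

### C.1 Spectral dynamics

Let $P\succ0$ solve (5). Its ordered eigenvalues $p_1\ge\dots\ge p_n$ are locally Lipschitz. Call a time *regular* if all of them are differentiable; almost every time is regular. Entries $G_{ij}$ refer to a corresponding orthonormal eigenbasis of $P$.

At a regular time, the compression of $\dot P$ to each eigenspace of $P$ is scalar. Indeed, its eigenvalues are the right derivatives of the $p_i$ in decreasing order, and the left derivatives in increasing order. Put $\zeta(p)=\int_1^pr^{-N}dr$, so that $\zeta(p)\to-\infty$ as $p\to0$. At regular times, (5) gives
$$\frac d{dt}\zeta(p_i)=-4G_{ii},\qquad G_{ij}=0\ \text{ if } i\ne j \text{ and } p_i=p_j. \tag{13}$$
If $G$ is bounded above, (13) shows that $p_n$ cannot vanish in finite time. It also shows that $p_n^{1-N}=O(1+t)$, so
$$\int_0^\infty p_n^{N-1}\,dt=\infty. \tag{14}$$

Along the gradient flow $G\preceq I$. The loss decreases, so $\Sigma$ is bounded, and by balancedness so is $\theta$. The flow therefore exists for all time and keeps rank $n$. Differentiating $\Sigma=P^N$ gives
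$$\frac{dL}{dt}=-2\sum_{i,j}G_{ij}^2\,(p_i^N+p_j^N)\sum_{l=0}^{N-1}p_i^lp_j^{N-1-l}\le-4Np_n^{2N-1}\|G\|_F^2. \tag{15}$$

### C.2 Proof of Lemma 5.2

Fix $1\le k<n$ and $\epsilon>0$. Let $\sigma$ be the logistic function, and put
$$f_t(p)=\sigma\big((\zeta(p)-\lambda(t))/\epsilon\big),\qquad\Pi^\epsilon=f_t(P).$$
Here $\lambda(t)$ is the $C^1$ function determined by $\operatorname{tr}\Pi^\epsilon=k$. In an eigenbasis of $P$, the derivative formula for matrix functions gives
$$\dot\Pi^\epsilon_{ij}=-2(p_i^N+p_j^N)\,\frac{f_t(p_i)-f_t(p_j)}{p_i-p_j}\,G_{ij}\quad(i\ne j),\qquad\dot\Pi^\epsilon_{ii}=-c_i\,(4G_{ii}+\dot\lambda).$$
Here $c_i=p_i^Nf_t'(p_i)>0$, and the quotient is read as a derivative if $p_i=p_j$. Since $\operatorname{tr}\dot\Pi^\epsilon=0$,
$$\sum_iG_{ii}\dot\Pi^\epsilon_{ii}=-4\sum_ic_i\,(G_{ii}+\dot\lambda/4)^2\le0.$$
Every off-diagonal term of $\operatorname{tr}(G\dot\Pi^\epsilon)$ is also nonpositive.

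As $\epsilon\to0$, $\Pi^\epsilon$ converges at each time to a matrix $\Pi_k$ of trace $k$. It equals $1$ on eigenspaces above $p_k$, equals $0$ on those below, and is scalar on the eigenspace of $p_k$. Put $\psi_k=\operatorname{tr}(G\Pi_k)$.

If $p_k>p_{k+1}$ and $i\le k<j$, then $f_t(p_i)-f_t(p_j)\to1$, and $(p_i^N+p_j^N)/(p_i-p_j)\ge p_n^{N-1}$. Integrate the derivative of $\operatorname{tr}(G\Pi^\epsilon)$ over $[s,t]$ and apply Fatou's lemma:
$$\psi_k(t)+\int_s^tp_n^{N-1}\,\mathbf 1_{\{p_k>p_{k+1}\}}\sum_{i\le k<j}G_{ij}^2\ \le\ \psi_k(s)+n\int_s^t\|\dot G\|. \tag{16}$$

The function $\psi_k$ is bounded, so (16) shows that it converges. So do $\psi_0=0$ and $\psi_n=\operatorname{tr}G$. At regular times $G_{ii}=\psi_i-\psi_{i-1}$. Hence $G_{ii}$ tends to a limit $g_i$ along regular times.

Summing (16) over $k$ and using (13) gives
$$\int_0^\infty p_n^{N-1}\sum_{i<j}G_{ij}^2\,dt<\infty.$$
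By (14), the off-diagonal entries tend to zero along some sequence of regular times going to infinity. The $g_i$ are therefore the eigenvalues of $G(\infty)$.

If $g_i<0$, then (13) gives $\zeta(p_i)\to+\infty$, which contradicts boundedness. Thus $G(\infty)\succeq0$. If $g_i>0$, then (13) gives $p_i\to0$. Hence $\operatorname{tr}(GP^N)=\sum_iG_{ii}p_i^N$ tends to zero along regular times, and by continuity along all times. ∎

### C.3 The gradient near singular covariances

Call a singular $\bar\Sigma\in\mathcal S_+$ *steep* if $Y\sim\nu$ is not almost surely a function of $\Pi Y$, where $\Pi$ is the orthogonal projector onto $\operatorname{ran}\bar\Sigma$.

**Lemma C.1.** If $\bar\Sigma$ is steep, then $\operatorname{tr}G(\Sigma)\to-\infty$ as $\Sigma\to\bar\Sigma$ in $\mathcal S_{++}$.

*Proof.* Choose $v\in\ker\bar\Sigma$ such that $v\cdot Y$ is not determined by $\Pi Y$. Couple $X\sim\gamma_{\bar\Sigma}$ optimally with $\Pi Y$, and let $Z'$ be a standard normal variable independent of both. Draw $Y$ from its conditional law given $\Pi Y$, with $v\cdot Y$ a nondecreasing function of $Z'$. Then $c_0=\mathbb E[Z'\,v\cdot Y]>0$.

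The coupling $(X+\sqrt\epsilon Z'v,Y)$ shows that
$$L(\bar\Sigma+\epsilon vv^\top)\le L(\bar\Sigma)+\epsilon|v|^2-2c_0\sqrt\epsilon.$$
So $L$ has no subgradient at $\bar\Sigma$. If $\operatorname{tr}G$ were bounded below along a sequence tending to $\bar\Sigma$, then $G\preceq I$ would have a limit point. By convexity this would be a subgradient, a contradiction. ∎

Now let $\nu=\sum_{i\le k}\nu_i\delta_{y_i}$, with distinct $y_i$ and $\nu_i>0$. Put $\ell_i(z)=y_i^\top Wz+b_i$ and $\Phi(W,b)=\mathbb E\max_i\ell_i(Z)$. By (2),
$$\mathsf C(\gamma_{WW^\top},\nu)=\min_b\Big\{\Phi(W,b)-\sum_i\nu_ib_i\Big\}. \tag{17}$$

**Lemma C.2.** If the vectors $\bar W^\top y_i$ are distinct, then $W\mapsto G(WW^\top)$ extends to a Lipschitz function near $\bar W$.

*Proof.* Let $\Omega_i=\{\ell_i=\max_j\ell_j\}$. For $W$ near $\bar W$, we have $\partial_{b_i}\Phi=\gamma_I(\Omega_i)$. Let $\bar b$ minimize (17) at $\bar W$, so that $\gamma_I(\Omega_i)=\nu_i>0$ there.

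At $(\bar W,\bar b)$, no three of the $\ell_i$ are collinear in the space of affine functions, since the middle one would have a null cell. So for distinct $i,j,l$, the function $\ell_l-\ell_i$ does not vanish identically on the hyperplane $\{\ell_i=\ell_j\}$. This persists nearby. As in Kitagawa et al. (2019), the coarea formula then gives, for $i\ne j$,
$$-\partial_{b_i}\partial_{b_j}\Phi=w_{ij}:=|W^\top(y_i-y_j)|^{-1}\int_{\Omega_i\cap\Omega_j}(2\pi)^{-m/2}e^{-|z|^2/2}\,d\mathcal H^{m-1}(z).$$

We use one elementary fact. The Gaussian measure of a finite intersection of sets $\{\alpha\cdot z+\beta\le0\}$ is locally Lipschitz in the coefficients, as long as each pair $(\alpha,\beta)$ is nonzero. Indeed, the direction of $(Z,1)$ has a bounded density on the sphere, and moving one pair changes the set of directions by a lune.

Apply this fact in $\mathbb R^m$, and on the hyperplanes $\{\ell_i=\ell_j\}$ in smoothly varying orthonormal coordinates. It shows that $\nabla_b\Phi$ and the $w_{ij}$ are Lipschitz near $(\bar W,\bar b)$.

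The Hessian $\nabla_b^2\Phi$ is the graph Laplacian with weights $w_{ij}$. The graph is connected, because a generic segment between two cells crosses only facets. So the objective in (17) is uniformly strongly convex near $(\bar W,\bar b)$, modulo adding a constant to $b$. Its minimizer $b(W)$ is therefore Lipschitz in $W$.

For $W$ of rank $n$, the Brenier potential is $\phi(x)=\max_i(y_i\cdot x+b_i(W))$. Differentiating $\mathbb E\,\phi(WZ+x)$ twice at $x=0$ gives
$$T=\sum_{i<j}w_{ij}(W,b(W))\,(y_i-y_j)(y_i-y_j)^\top. \tag{18}$$
This is the required extension. ∎

### C.4 Proof of Theorem 5.1

**(a)** We first show that the trajectory has finite length, using two published results.

- The Pfaffian closure of the real exponential field is o-minimal. In it, a smooth function on a connected open definable set is definable whenever its partial derivatives are (Speissegger, 1999).
- Gradient trajectories of a positive definable $C^1$ function on a bounded open set have finite length (Kurdyka, 1998, Theorem 2).

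For $\xi\sim\gamma_Q$ in $\mathbb R^k$ with $Q\succ0$, let $F_k(Q,b)=\mathbb P(\xi\le b)$. Each $\partial_{b_i}F_k$ is a Gaussian density times a value of $F_{k-1}$ at semialgebraic arguments. By the heat equation, the derivatives in $Q$ are multiples of second derivatives in $b$. So $F_k$ is definable, by induction on $k$.

The same argument applies to $\mathbb E\max_i(\xi_i+b_i)$, whose derivatives in $b$ are values of $F_{k-1}$. By continuity it is definable for all $Q\succeq0$. By (17), $L^N$ is definable. Apply Kurdyka's theorem to $1+L^N$, on the set of weights in a large ball with $\operatorname{rank}W=n$. The trajectory has finite length, so it converges. Let $\bar W$ be the limit of $W(t)$.

Suppose $\bar W^\top y_i=\bar W^\top y_j$ for some $i\ne j$. Then $\bar W\bar W^\top$ is steep. By Lemma C.1 and (13),
$$\frac d{dt}\operatorname{tr}\zeta(P)=-4\operatorname{tr}G\to+\infty,$$
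which contradicts boundedness of $P$.

Lemma C.2 therefore applies, and $G(t)$ has finite length. By convexity and Lemma 5.2, for a minimizer $\Sigma^*$,
$$L(\Sigma(t))-L^*\le\operatorname{tr}(GP^N)-\operatorname{tr}(G\Sigma^*)\longrightarrow-\operatorname{tr}\big(G(\infty)\Sigma^*\big)\le0.$$
So the limit is a global minimizer.

**(b)** A measurable graph over a proper subspace is Lebesgue null, so every singular covariance is steep. By Lemma C.1 and compactness, there is $r>0$ such that $\operatorname{tr}G<0$ along the flow whenever $p_n<r$.

Thus $\operatorname{tr}\zeta(P)$ increases whenever it is below $n\zeta(r)$, and so it is bounded below. Since $P$ is bounded, $p_n$ stays away from zero. Convexity gives $L-L^*\le\|G\|_F\|\Sigma-\Sigma^*\|_F$. By (15), $\frac d{dt}(L-L^*)\le-c'(L-L^*)^2$ for some $c'>0$, which gives the rate.

**(c)** The singular values of $W$ are $s_i=p_i^{N/2}$. By (13) and (4),
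$$\dot s_i=2Ns_i^{2-2/N}\,(s_iT_{ii}-s_i),\qquad\kappa\le s_iT_{ii}\le K. \tag{19}$$
Hence $c\le s_i\le M$ at all times. Insert $p_n\ge c^{2/N}$ and the second estimate of (4) into (15), and apply Grönwall's inequality. ∎

*Proof of Remark 5.3.* Let $\bar\Sigma=\operatorname{diag}(s^2,0)$ be optimal among covariances supported on the first axis. Then $s>0$, and the projected data points are distinct. By (18) and symmetry, $G\to\operatorname{diag}(1-2w,\,1-18w\epsilon^2)$ at $\bar\Sigma$, for some $w$. Optimality in $s$ gives $w=1/2$. The limit of $G$ is a subgradient, so $L(\Sigma)\ge L(\bar\Sigma)+(1-9\epsilon^2)\Sigma_{22}$ for all $\Sigma$. ∎

*Proof of Remark 5.4.* The BW loss is smooth on matrices of rank $\underline d$. By (1), each nonzero eigenvalue of $P$ satisfies $\dot p_i=-2s_i\,\partial L^1/\partial s_i$ almost everywhere. By (12), this partial derivative is that of the full-rank problem for the marginal of $\nu$ on $\operatorname{ran}W$. That marginal is Gaussian, with covariance between $\kappa^2I$ and $K^2I$. So (19) still holds. ∎

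### C.5 Proof of Theorem 5.5 and Corollary 5.6

Put $\varepsilon=aN^{-2}\Lambda^{-8}$. The symbol $\lesssim$ hides absolute constants independent of $a$, and $a$ is taken small enough. We prove by induction that
$$L_k\le L_0,\qquad\delta(k)\le\delta(0)+2\eta(L_0-L_k),\qquad p_n(k)^N\ge\tfrac18\Lambda^{-2}. \tag{20}$$

*Bounds at step $k$.* Since $L_0\le2\Lambda^2$, the first two inequalities give $\|W\|_F\le3\Lambda$ and $\delta\le5\Lambda^2\varepsilon$. Let $b=\max\{1,\|W_1\|,\dots,\|W_N\|\}$. In $\Sigma$, replace $(W_jW_j^\top)^j$ by $(W_{j+1}^\top W_{j+1})^j$ for $j=1,\dots,N-1$ in turn. This gives
$$\|\Sigma-P^N\|\le N^2b^{2N-2}\delta.$$
If $b>1$, then $\|P\|\ge b^2-N\delta$, so $b^{2N}(1-2N^2\delta)\le9\Lambda^2$. In all cases,
$$b^N\le4\Lambda,\qquad\|\Sigma-P^N\|\lesssim a\Lambda^{-4}.$$
At $k=0$ this proves the third inequality of (20). In general, that inequality gives $\Sigma\succeq\Lambda^{-2}I/16$, so $L^N$ is differentiable at $\theta(k)$. By (4), Lemma 3.1 and (1),
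$$\|G\|\le4\Lambda^2,\qquad\|\nabla L^1\|_F\le8\Lambda,\qquad\|\nabla_{W_j}L^N\|_F\le32\Lambda^2.$$

*Descent.* Fix the minimizer $C$ in (3) at step $k$. Up to a constant, $\theta\mapsto\|W_{N:1}-C\|_F^2$ lies above $L^N$ and touches it at $\theta(k)$. On the segment to $\theta(k+1)$, every layer has norm at most $b(1+1/N)$, and $\|W_{N:1}-C\|_F\lesssim\Lambda$. The first and second differentials of $\theta\mapsto W_{N:1}$ have norms $\lesssim\sqrt N\Lambda$ and $\lesssim N\Lambda$ there. So the Hessian of the upper bound has norm $\lesssim N\Lambda^2$, and
$$L_{k+1}\le L_k-\tfrac\eta2\|\nabla L^N\|_F^2. \tag{21}$$
In the update of $D_j$, the terms linear in $\eta$ cancel by (1). Thus $\delta(k+1)\le\delta(k)+\eta^2\|\nabla L^N\|_F^2$. With (21), this proves the first two inequalities of (20) at step $k+1$.

*The smallest eigenvalue.* Write $P_+=P(k+1)$. Then
$$P_+\succeq P-2\eta(G\Sigma+\Sigma G),\qquad\|P_+^N-P^N\|\lesssim N\Lambda^4\eta.$$
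So $E=\Sigma-P_+^N$ satisfies $\|E\|\lesssim a\Lambda^{-4}$. Let $u$ be a unit eigenvector for the smallest eigenvalue $p_+$ of $P_+$, and suppose $p_+^N<\Lambda^{-2}/8$. The bound on $E$ gives $p_+^N\ge\Lambda^{-2}/32$ and $u^\top\Sigma u\le\Lambda^{-2}/4$. By (4) and Jensen's inequality,
$$u^\top Gu\le1-\Lambda^{-1}(u^\top\Sigma u)^{-1/2}\le-1.$$
Hence
$$u^\top G\Sigma u=p_+^N\,u^\top Gu+u^\top GEu\le-\Lambda^{-2}/32+4\Lambda^2\|E\|\le0.$$
It follows that $p_+\ge u^\top Pu\ge p_n(k)$, which contradicts (20) at step $k$. This completes the induction.

*Rate.* By (1), $(\nabla_{W_j}L^N)\,W_{N:j}^\top=2W_{N:j+1}^\top G\Sigma$. Also $\sigma_{\min}(W_{N:j+1})\ge\sigma_{\min}(W)/b^j$. Therefore
$$\|\nabla_{W_j}L^N\|_F\ge2\,\sigma_{\min}(W)^3\,b^{-N-1}\|G\|_F\gtrsim\Lambda^{-5}\|G\|_F.$$
By (4), $\|G\|_F^2\gtrsim\Lambda^{-4}(L_k-L^*)$. Summing over the layers and using (21) proves Theorem 5.5. ∎

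For Corollary 5.6, the noisy target has Fisher information at most $\tau^{-1}I$. So Theorem 5.5 applies with $\Lambda^2=\max\{4,\ n,\ \tau^{-1},\ \operatorname{tr}\Sigma_0+n\tau\}$. After $O(N\Lambda^{22}\log(2+\Lambda/\epsilon))$ steps, the loss for the noisy target is within $\epsilon^2/9$ of its minimum, so the distance is within $\epsilon/3$. Replacing the noisy target by $\nu$ changes both the attained distance and the minimal distance by at most $\sqrt{n\tau}=\epsilon/3$. ∎
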